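# Similarity of dose response in trials with many regions: a phase transition in the sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the number of patients needed to show that one regional dose response curve is similar to the population curve depends on the number $k$ of regions. For increasing E-max curves and the maximal deviation distance, the answer changes abruptly at a critical ratio $\rho^*$ between the distance at which power is required and the similarity threshold. Below $\rho^*$ the required sample size does not grow with $k$, apart from a fixed minimum per region. Above $\rho^*$ it is larger by a factor of exact order $k/(\log k)^3$. The critical ratio is zero for three dose levels, is positive for four, and approaches one at a geometric rate which we determine. We construct rate optimal tests, prove matching lower bounds for all tests and allocations, and illustrate the results with a Phase II design.

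## 1 Introduction

A regulator who assesses a multi-regional dose finding trial needs to know whether the global dose response relationship applies to its own region. The region of interest is usually given a sizeable share of the patients. The others may be spread over many countries, each with its own dose response curve and too few patients to estimate it well.

Yamaguchi and Sugitani (2021) and Kaneko (2023) choose regional sample sizes from consistency probabilities, and the latter compares the curves only at the administered doses. Equivalence tests for the curves of two disjoint groups are developed by Gsteiger et al. (2011), Dette et al. (2018) and, for conditional treatment effects, Qing et al. (2026). Our starting point is Dette, Koletzko and Bretz (2024), who model the population curve as a weighted average of $k$ regional curves. They fit all $k$ curves and use a constrained bootstrap to test whether the maximal deviation $d_\infty$ between one region and the population is below a threshold $\Delta$. Their theory keeps $k$ fixed while all regional samples grow.

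In this paper we ask whether all these curves have to be learned. Pooling the regions estimates the population curve accurately at the administered doses, whatever $k$ is. But an average of E-max curves is not an E-max curve, and these values do not determine it between the doses. So it is not clear whether a claim about the whole dose range becomes more expensive as $k$ grows.

Suppose that the error variance is $\sigma^2$ and that power is required when $d_\infty\le\rho\Delta$. We show that, apart from a fixed minimum number of patients per region, the necessary and sufficient sample size is

$$
n\asymp\frac{\sigma^2}{\Delta^2}\times\begin{cases}1,&0\le\rho<\rho^*,\\ k/(\log k)^3,&\rho^*<\rho<1.\end{cases}
\tag{1.1}
$$

The constant $\rho^*<1$ depends only on the doses and on the range of $ED_{50}$. It is positive if and only if there are at least four dose levels, including placebo. For three dose levels and $\rho=0$ the factor in (1.1) is $\sqrt k$.

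The closest results of this type concern tolerant testing (Canonne et al., 2022; Kania et al., 2025). In the $\ell_1$ problems studied there, all fixed ratios in $(0,1)$ between the two radii give the same rate, up to logarithms. To our knowledge, neither the dependence on $k$ nor a jump like (1.1) has been described for similarity of dose response.

Several of our tools are borrowed. Bias reduction by approximation and lower bounds by moment matching go back to Lepski et al. (1999) and Cai and Low (2011), and we reweight Chebyshev-type priors as in Wu and Yang (2019). It is classical that finitely many values determine a rational Stieltjes function among all Stieltjes functions (Krein and Nudelman, 1977). Related stability questions are studied by Grabovsky (2021) and Brown and Grabovsky (2024).

Section 2 introduces the model and two tests. Section 3 describes their finite sample properties, Section 4 gives an example, and Section 5 concludes. Formal statements and proofs are in Section 6.

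## 2 Assessing similarity of one region among many

Let $S=\{d_1,\dots,d_r\}$ be the set of dose levels, where $r\ge3$ and $0=d_1<\dots<d_r=D$, and let $\mathcal D=[0,D]$. We observe

$$
Y_{\ell ij}=\mu_\ell(d_j)+\epsilon_{\ell ij},\qquad i=1,\dots,n_{\ell,j},\quad j=1,\dots,r,\quad \ell=1,\dots,k,
$$

with independent $\mathcal N(0,\sigma^2)$ errors. Each region has an E-max curve

$$
\mu_\ell=E_{0,\ell}+E_\ell\,\phi_{t_\ell},\qquad \phi_t(x)=\frac{x}{x+t},\qquad E_{0,\ell}\in\mathbb R,\quad E_\ell\ge0,\quad t_\ell\in[a,b],
\tag{2.1}
$$

where $0<a<b$. Thus the drug may be ineffective in a region, but it does not act in the opposite direction. No parameters are shared between regions.

Write $\|g\|=\max_{\mathcal D}|g|$ and $\|g\|_S=\max_S|g|$. For known positive proportions $p_\ell$ with sum one, put $\bar\mu=\sum_\ell p_\ell\mu_\ell$ and $d_\infty=\|\bar\mu-\mu_1\|$. The hypotheses of Dette, Koletzko and Bretz (2024) are

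$$
H_0:d_\infty\ge\Delta\quad\text{versus}\quad H_1:d_\infty<\Delta .
\tag{2.2}
$$

Let $\mathcal M_1$ be the set of curves (2.1) and $\mathcal M$ the convex cone of their finite sums. Then $\bar\mu\in\mathcal M$ for every $k$. We define the *critical ratio* by

$$
\rho^*=\rho^*(S)=\inf\Big\{\frac{\|F_1-f\|}{\|F_0-f\|}:\ f\in\mathcal M_1,\ F_0,F_1\in\mathcal M,\ F_0\ne f,\ F_0=F_1\text{ on }S\Big\}.
\tag{2.3}
$$

It measures how much the distance to a regional curve can differ between two populations with the same mean responses at all administered doses.

Both tests below allocate at most $n$ patients according to

$$
n_{1,j}=\lfloor n/(2r)\rfloor,\qquad n_{\ell,j}=\lfloor n/(2rk)\rfloor\quad(\ell\ge2).
\tag{2.4}
$$

We denote the cell means by $\bar Y_{\ell j}$ and their standard deviations by $s_\ell=\sigma/\sqrt{n_{\ell,1}}$.

### 2.1 A test based on pooled means

The first test fits no curve to any of the regions $2,\dots,k$.

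> **Algorithm 1** (pooled test for the hypotheses (2.2))
>
> 1. Compute $\bar Y_j=\sum_\ell p_\ell\bar Y_{\ell j}$ and $\bar s^2=\sum_\ell p_\ell^2s_\ell^2$. Let $z$ be the standard normal $(1-\alpha/(4r))$-quantile.
> 2. Let $\mathcal C$ be the set of all $(f,F)\in\mathcal M_1\times\mathcal M$ with $|f(d_j)-\bar Y_{1j}|\le zs_1$ and $|F(d_j)-\bar Y_j|\le z\bar s$ for all $j$.
> 3. Reject $H_0$ if $\mathcal C\neq\emptyset$ and $\|F-f\|<\Delta$ for all $(f,F)\in\mathcal C$.

**Remark 2.1.**

(a) The test has level $\alpha$ in finite samples, because $\mathcal C$ contains $(\mu_1,\bar\mu)$ with probability at least $1-\alpha$. If the variances are unknown, any simultaneous confidence intervals for the $2r$ means can be used instead.

(b) Its power comes from the fact that differences in $ED_{50}$ cannot cancel in the average. Inequality (6.3) below gives

$$
\sum_{\ell=1}^k p_\ell E_\ell(t_\ell-t_1)^2\le C\,d_\infty
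\tag{2.5}
$$

with a constant depending only on $a,b,D$. So similarity of a single region restricts all regions in which the drug works.

(c) For $r\ge4$ we have $d_\infty\le C\|\bar\mu-\mu_1\|_S$ with $C$ independent of $k$. This follows from Theorem 6.1(2) and Lemma 6.4 with $F_0=\bar\mu$ and $F_1=f_1=f_0=\mu_1$. Hence the distance used by Kaneko (2023) controls the whole dose range. For $r=3$ this fails already when $k=3$; see Section 4.

### 2.2 A test based on estimation between the doses

When $\rho>\rho^*$, we estimate $\bar\mu$ at further doses which were never administered. Define

$$
y_\ell=\Big(\frac{E_\ell}{d_2+t_\ell},\frac{E_\ell}{d_3+t_\ell}\Big)^{\!\top},\qquad
\hat y_\ell=\Big(\frac{\bar Y_{\ell2}-\bar Y_{\ell1}}{d_2},\frac{\bar Y_{\ell3}-\bar Y_{\ell1}}{d_3}\Big)^{\!\top}=y_\ell+s_\ell Z_\ell .
\tag{2.6}
$$

The $Z_\ell$ are independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma$ depends only on $d_2,d_3$. For $x\in\mathcal D$ and $y=(y^{(1)},y^{(2)})^\top$ put

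$$
L(y)=\frac{(x-d_2)y^{(1)}+(d_3-x)y^{(2)}}{d_3-d_2},\qquad \psi(y)=\frac{x\,y^{(1)}y^{(2)}}{L(y)},\qquad\psi(0)=0 .
$$

Then $L(y_\ell)=E_\ell(x+t_\ell)/\{(d_2+t_\ell)(d_3+t_\ell)\}$ and $\mu_\ell(x)=E_{0,\ell}+\psi(y_\ell)$.

Averaging over regions reduces variance but not bias. We therefore replace $\psi$ by the entire function

$$
\Psi_h(y)=\psi(y)\Big(1-\frac{\sin^2\sqrt{L(y)/h}}{L(y)/h}\Big),\qquad y\in\mathbb C^2,\quad h>0,
$$

which can be estimated without bias by the classical device of adding imaginary Gaussian noise.

> **Algorithm 2** (bias corrected test for the hypotheses (2.2))
>
> 1. Choose a finite set $S'$ with $S\subset S'\subset\mathcal D$ and $\rho^*(S')>\rho$.
> 2. Put $h_1=s_1$ and $h_\ell=s_\ell(C_1/\log k)^{3/2}$ for $\ell\ge2$, with $C_1$ from Lemma 6.5. For $x\in S'$ compute
> $$\hat F(x)=\sum_{\ell=1}^kp_\ell\big\{\bar Y_{\ell1}+\mathbb E_{Z'}\Psi_{h_\ell}(\hat y_\ell+\mathrm is_\ell Z')\big\},\qquad Z'\sim\mathcal N(0,\Sigma).$$
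> 3. Proceed as in Algorithm 1, replacing the constraints on $F$ by $\|F-\hat F\|_{S'}\le\varepsilon_n\sqrt{2|S'|/\alpha}$, with $\varepsilon_n$ from (6.7).

## 3 Finite sample properties

Fix $\alpha\in(0,1/2)$ and $\rho\in[0,1)$. We call a threshold $\Delta>0$ *attainable* if there are an allocation $(n_{\ell,j})$ of at most $n$ patients and a test such that

$$
\sup_{d_\infty\ge\Delta}\mathbb P(\text{reject})\le\alpha,\qquad\inf_{d_\infty\le\rho\Delta}\mathbb P(\text{reject})\ge1-\alpha .
$$

Let $\Delta^*$ be the infimum of the attainable thresholds. Theorem 6.2 gives the following orders, uniformly in $k\ge2$ and $n\ge2rk$.

| Dose levels | Ratio | Order of $n(\Delta^*/\sigma)^2$ | Attained by |
|---|---|---|---|
| $r\ge4$ | $0\le\rho<\rho^*$ | $1$ | Algorithm 1 |
| $r\ge4$ | $\rho^*<\rho<1$ | $k/(\log k)^3$ | Algorithm 2 |
| $r=3$ | $\rho=0$ | $\sqrt k$ | the test (6.9) |
| $r=3$ | $0<\rho<1$ | $k/(\log k)^3$ | Algorithm 2 |

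To describe the location of the transition, define for finite sets $A\subset\mathcal D$

$$
w(x)=\sqrt{\frac{x+a}{x+b}},\qquad B_A(x)=\prod_{y\in A}\frac{|w(x)-w(y)|}{w(x)+w(y)} .
$$

By Theorem 6.1, $1-\rho^*$ has exact order $\|B_S\|$, uniformly over all designs with $r\geq4$. For the best choice of $r$ doses it has exact order $q^r$, where

$$
q=\exp\big\{-\pi K(\tau)/K(\sqrt{1-\tau^2})\big\},\qquad\tau=w(0)/w(D),
\tag{3.1}
$$

and $K(\tau)$ is the complete elliptic integral of the first kind with modulus $\tau$.

**Remark 3.1.**

(a) Every estimator of $d_\infty$ has worst case mean absolute error $R\ge c\,\sigma\sqrt{k/(n\log^3k)}$. To see this, fix $\rho\in(\rho^*,1)$ and reject when the estimate is below $(1+\rho)\Delta/2$. By Markov's inequality, $\Delta=2R/\{\alpha(1-\rho)\}$ is attainable. For large $k$, Algorithm 1 therefore establishes similarity at thresholds far below the uniform accuracy with which $d_\infty$ can be estimated.

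(b) The sign condition in (2.1) is essential. If $E_\ell$ may be negative, the lower bound of order $k/(\log k)^3$ holds for every $r$ and every $\rho>0$; see Section 6.3.3.

(c) A known Hill coefficient $h$ common to all regions is covered by replacing $x$ with $x^h$.

## 4 Numerical example

The simulations of Dette, Koletzko and Bretz (2024) use the doses $0,10,25,50,100,150$ mg and a reference $ED_{50}$ of 25 mg. Let $[a,b]=[10,100]$. For $J=\{0,10,50,150\}$, numerical evaluation of (6.1) gives $\Gamma_J\approx0.177$, with the maximum near $x=1.9$, $\theta=10$. Hence $\rho^*>0.84$. If power is required at distances of up to 84% of the threshold, the number of regions does not affect the order of $\Delta^*$. The constant in (3.1) is $q\approx0.11$.

Now keep only the doses $0,25,150$. They still identify every regional curve. However,

$$
F=\tfrac8{15}\,\phi_{10}+\tfrac{25}{42}\,\phi_{100}
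$$

coincides with $\phi_{25}$ at all three doses, while $F(5)-\phi_{25}(5)\approx0.039$. Two other regions can thus produce a population that matches the first region at the administered doses and differs from it in between. Accordingly $\rho^*=0$.

## 5 Conclusions and future research

The cost of comparing one region with a population of $k$ regions is governed by the critical ratio (2.3). This has a consequence for design. Locally D-optimal designs for the E-max model have three support points (Dette et al., 2010), and with such a design the required sample size grows with $k$ even if power is needed only at $d_\infty=0$. A fourth dose removes this growth for all $\rho<\rho^*$.

We have not determined the rate at the single value $\rho=\rho^*$ when $r\ge4$. Our constants are not optimized, and we make no claim about power relative to the bootstrap test for small $k$. The least favourable populations above $\rho^*$ contain regions with little or no effect, so a positive lower bound on all $E_\ell$ may change the rates. Unknown Hill coefficients are a further open case.

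## 6 Appendix

### 6.1 Assumptions and main statements

**Assumption 1.** The curves satisfy (2.1) and $\sigma$ is known.

**Assumption 2.** For some $\kappa\ge1$ we have $1/(\kappa k)\le p_\ell\le\kappa/k$ for $\ell=2,\dots,k$.

**Assumption 3.** $k\ge2$ and $n\ge2rk$.

For a finite set $A\subset\mathcal D$ put $\omega_A(x)=\prod_{y\in A}(x-y)$ and $W_A(t)=\prod_{y\in A}(y+t)$. For a set $J\subset S$ of four doses define

$$
\Gamma_J=\max_{x\in\mathcal D,\ \theta\in[a,b]}\ \frac{(b-a)\,|\omega_J(x)|\,B_{S\setminus J}(x)}{(x+a)(x+b)(x+\theta)^2}\sum_{y\in J}\frac{(y+\theta)^2}{|\omega_J'(y)|}.
\tag{6.1}
$$

**Theorem 6.1.**

1. *If $r=3$, then $\rho^*=0$.*
2. *If $r\ge4$, then $\rho^*\ge1/(1+\Gamma_J)>0$ for every set $J\subset S$ of four doses.*
3. *There are $c,C>0$, depending only on $a,b,D$, such that for all $r\ge4$ and all designs $S$*
$$
c\|B_S\|\le1-\rho^*(S)\le C\|B_S\|,\qquad cq^r\le\inf_{|S|=r}\{1-\rho^*(S)\}\le Cq^r .
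$$

**Theorem 6.2.** *Under Assumptions 1–3 the following statements hold, with implied constants depending only on $a,b,S,\kappa,\alpha,\rho$.*

1. *If $0\le\rho<\rho^*$, then $\Delta^*\asymp\sigma/\sqrt n$.*
2. *If $\rho^*<\rho<1$, then $\Delta^*\asymp\sigma\sqrt{k/(n\log^3k)}$.*
3. *If $r=3$ and $\rho=0$, then $\Delta^*\asymp\sigma k^{1/4}/\sqrt n$.*

All measures on parameter sets below have finite support, and $\|\eta\|_1$ is the total mass of $|\eta|$.

### 6.2 Proof of Theorem 6.1

In this subsection constants depend only on $a,b,D$.

#### 6.2.1 A preliminary result

The following lemma is a classical property of Chebyshev–Markov rational functions (see Akhiezer, 1956). We prove it to fix the constant.

**Lemma 6.3.** *Let $A\subset\mathcal D$ be finite and $x\in\mathcal D\setminus A$. If a signed measure $\eta$ on $[a,b]$ annihilates the functions $1$ and $t\mapsto1/(y+t)$, $y\in A$, then*

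$$
\Big|\int\frac{\eta(dt)}{x+t}\Big|\le\beta_A(x)\|\eta\|_1,\qquad\beta_A(x)=\frac{(b-a)B_A(x)}{2(x+a)(x+b)} .
$$

*Equality holds for some such $\eta\ne0$.*

*Proof.* Let

$$
\Pi(u)=\prod_{y\in A\cup\{x\}}\frac{w(y)+u}{w(y)-u},\qquad u^2=\frac{a-t}{b-t} .
$$

Then $T(t)=\{\Pi(u)+\Pi(-u)\}/2$ is even in $u$, so it is rational in $t$. It is finite at $t=\infty$ because $w<1$. Since

$$
w(y)^2-u^2=\frac{(b-a)(y+t)}{(y+b)(b-t)},
$$

its only poles are simple poles at $t=-y$ for $y\in A\cup\{x\}$. The residue at $-x$ has modulus

$$
\frac{2w(x)^2(x+b)^2}{(b-a)B_A(x)}=\frac1{\beta_A(x)} .
$$

Partial fractions therefore give $|\int\eta(dt)/(x+t)|=\beta_A(x)|\int T\,d\eta|$.

As $t$ runs through $[a,b]$, we have $u=\mathrm iv$ with $v$ increasing from $0$ to $\infty$, and $T=\cos\{2\sum_y\arctan(v/w(y))\}$. Thus $|T|\le1$, which proves the inequality.

Moreover, $T$ takes the values $\pm1$ alternately at $|A|+2$ points $t_i$. The weights $\eta(\{t_i\})=W_A(t_i)/\prod_{l\ne i}(t_i-t_l)$ also alternate in sign, so $|\int T\,d\eta|=\|\eta\|_1$. This $\eta$ annihilates the required functions, because a divided difference of order $|A|+1$ vanishes on polynomials of degree at most $|A|$. ∎

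#### 6.2.2 Proof of the theorem

*Part 1.* Fix $\theta\in(a,b)$. Multiply the weights of the second divided difference at $a,\theta,b$ by $(d_2+t)(d_3+t)$. The resulting measure has signs $+,-,+$ and annihilates $1/(d_2+t)$ and $1/(d_3+t)$. Hence there are $\eta_a,\eta_b>0$ with

$$
\eta_a\phi_a+\eta_b\phi_b=\phi_\theta\quad\text{on }S .
\tag{6.2}
$$

The two sides have different poles, so they are not identical on $\mathcal D$. Take $F_0=\eta_a\phi_a+\eta_b\phi_b$ and $F_1=f=\phi_\theta$ in (2.3).

*Part 2.* Let $f\in\mathcal M_1$ have $ED_{50}$ equal to $\theta$, and let $F_i=F_i(0)+\int\phi_t\,\nu_i(dt)\in\mathcal M$ with $\nu_i\ge0$, $i=0,1$. Polynomial division gives

$$
G_i(x):=(x+\theta)^2(F_i-f)(x)=Q_i(x)-\int\frac{\lambda_i(dt)}{x+t},\qquad\lambda_i(dt)=t(t-\theta)^2\nu_i(dt)\ge0,
$$

where $\deg Q_i\le2$. The third divided difference of $G_i$ on any set $J\subset\mathcal D$ of four points is therefore

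$$
\int\frac{d\lambda_i}{W_J}=\sum_{y\in J}\frac{G_i(y)}{\omega_J'(y)}\le\|F_i-f\|\sum_{y\in J}\frac{(y+\theta)^2}{|\omega_J'(y)|}.
\tag{6.3}
$$

The choice $J=\{0,D/3,2D/3,D\}$ yields $\|\lambda_i\|_1\le C\|F_i-f\|$, which proves (2.5).

Now let $F_0=F_1$ on $S$, take $J\subset S$, and put $\eta=(\lambda_0-\lambda_1)/W_J$. The equality in (6.3) gives $\int d\eta=0$. For $x\notin J$, the fourth divided difference of $G_0-G_1$ on $J\cup\{x\}$ gives

$$
(G_0-G_1)(x)=-\omega_J(x)\int\frac{\eta(dt)}{x+t}.
$$

In particular, $\eta$ annihilates $1/(y+t)$ for $y\in S\setminus J$. By Lemma 6.3,

$$
|F_0(x)-F_1(x)|\le\frac{|\omega_J(x)|\,\beta_{S\setminus J}(x)}{(x+\theta)^2}\,\|\eta\|_1,\qquad x\in\mathcal D.
\tag{6.4}
$$

Since $\int d\eta=0$, we have $\|\eta\|_1\le2\int d\lambda_1/W_J$. Thus (6.3) and (6.4) give $\|F_0-F_1\|\le\Gamma_J\|F_1-f\|$, and the triangle inequality proves the claim.

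*Part 3, upper bound.* The function $w$ is bounded by one and $w'$ is bounded away from zero on $\mathcal D$, so $|\omega_J|\le CB_J$. Also $\|\eta\|_1\le a^{-4}(\|\lambda_0\|_1+\|\lambda_1\|_1)$. Hence (6.4) implies

$$
\|F_0-f\|-\|F_1-f\|\le C\|B_S\|\,(\|F_0-f\|+\|F_1-f\|).
$$

Only triples with $\|F_1-f\|\le\|F_0-f\|$ matter in (2.3), so $1-\rho^*\le2C\|B_S\|$.

*Part 3, lower bound.* Let $x_0$ maximize $B_S$. Take the extremal measure of Lemma 6.3 for $A=S$ and $x=x_0$, normalized so that $\|\eta\|_1=1$ and $\int\eta(dt)/(x_0+t)=\beta_S(x_0)$. Define

$$
F_1(x)=-\int\frac{|\eta|(dt)}{x+t},\qquad F_0(x)=-\int\frac{(|\eta|+\eta)(dt)}{x+t}.
$$

These functions agree on $S$. They belong to $\mathcal M$ because $-1/(x+t)=(\phi_t(x)-1)/t$.

The function $(x+a)^2F_1'(x)$ is nondecreasing with values in $[0,1]$. Let $f=E_0+E\phi_a$, where $Ea=(x_0+a)^2F_1'(x_0)$. As $(x+a)^2f'(x)=Ea$, the difference $f-F_1$ is maximal at $x_0$, and $|f'-F_1'|\le a^{-2}$. Choose $E_0$ so that $\min_{\mathcal D}(f-F_1)=0$. Then

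$$
\|f-F_1\|=(f-F_1)(x_0)\le D/a^2,\qquad\|f-F_0\|\ge\|f-F_1\|+\beta_S(x_0).
$$

Consequently $1-\rho^*\ge\beta_S(x_0)/\{Da^{-2}+\beta_S(x_0)\}\ge c\|B_S\|$.

*Part 3, best designs.* We use the solution of Zolotarev's third problem. For $\mathcal W=[w(0),w(D)]$, the infimum of $\sup_{\mathcal W}|R|/\inf_{-\mathcal W}|R|$ over rational functions $R$ of degree at most $N$ lies in $[q^{2N},4q^{2N}]$ (Beckermann and Townsend, 2017, equation (3.1) and Corollary 3.2). Zolotarev's extremal function has the form $\prod_{i=1}^N(w-w_i)/(w+w_i)$, with distinct $w_i$ in the interior of $\mathcal W$.

For any product of this form the ratio equals $\sup_{\mathcal W}|R|^2$. So every design has $\|B_S\|\ge q^r$. Conversely, take $N=r-2$. The design consisting of $0$, $D$ and the points $w^{-1}(w_i)$ has $\|B_S\|\le2q^{r-2}$. ∎

### 6.3 Proof of Theorem 6.2

From now on constants may depend on $a,b,S,\kappa,\alpha,\rho$. We write $s=s_2=\dots=s_k$. Under (2.4),

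$$
s_1^2+\bar s^2\le C\sigma^2/n,\qquad s^2\le C\sigma^2k/n .
\tag{6.5}
$$

#### 6.3.1 Two preliminary results

**Lemma 6.4.** *For all $f_0,f_1\in\mathcal M_1$ and $F_0,F_1\in\mathcal M$ we have $\|f_0-f_1\|\le C\|f_0-f_1\|_S$ and*

$$
\rho^*\|F_0-f_0\|\le\|F_1-f_1\|+C\big(\|F_0-F_1\|_S+\|f_0-f_1\|_S\big).
$$

*Proof.* If $\theta_i$ is the $ED_{50}$ of $f_i$, then $(x+\theta_0)(x+\theta_1)(f_0-f_1)(x)$ is a polynomial of degree at most two. Lagrange interpolation at $d_1,d_2,d_3$ gives the first inequality.

Fix distinct $u_2,\dots,u_r\in[a,b]$. The matrix $(\phi_{u_i}(d_j))_{i,j\ge2}$ is a rescaled Cauchy matrix, hence invertible. So $F_1-F_0$ agrees on $S$ with a function $c_1+\sum_{i\ge2}c_i\phi_{u_i}$, where $|c_i|\le C\|F_0-F_1\|_S$.

Separating the positive and negative coefficients gives $P_0,P_1\in\mathcal M$ with $F_0+P_0=F_1+P_1$ on $S$ and $\|P_i\|\le C\|F_0-F_1\|_S$. By (2.3),

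$$
\rho^*\|F_0+P_0-f_0\|\le\|F_1+P_1-f_0\|.
$$

The second inequality follows from the first, the triangle inequality and $\rho^*\le1$. ∎

**Lemma 6.5.** *Let $y=(E/(d_2+t),E/(d_3+t))^\top$ with $E\ge0$ and $t\in[a,b]$, and let $Z,Z'$ be independent $\mathcal N(0,\Sigma)$ vectors. For all $x\in\mathcal D$ and $h,s>0$, the statistic $\hat\Psi=\mathbb E_{Z'}\Psi_h(y+sZ+\mathrm isZ')$ is real and satisfies*

$$
|\mathbb E\hat\Psi-\psi(y)|\le Ch,\qquad\operatorname{Var}\hat\Psi\le Ch^2\exp\{C_1(s/h)^{2/3}\}.
$$

*Proof.* We first show that

$$
|\Psi_1(y+\zeta)-\psi(y)|\le C\exp\big(C\sqrt{|\zeta|}\big),\qquad\zeta\in\mathbb C^2 .
\tag{6.6}
$$

Note that $L(y)\ge cE$ and $|y|\le CE$. Put $z=L(y+\zeta)$. Since $L(y)\ge0$,

$$
(\operatorname{Im}\sqrt z)^2=(|z|-\operatorname{Re}z)/2\le|L(\zeta)|,
$$

and so $|\sin\sqrt z|\le\exp(C\sqrt{|\zeta|})$. Choose $C_2$ such that $E>C_2|\zeta|$ implies $|L(\zeta)|\le L(y)/2$.

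Suppose $E>C_2|\zeta|$. On the segment from $y$ to $y+\zeta$ the coordinates are $O(E)$ and $|L|\ge cE/2$. Hence $\psi$ has a bounded gradient there, and $|\psi(y+\zeta)-\psi(y)|\le C|\zeta|$. In addition,

$$
|(\Psi_1-\psi)(y+\zeta)|\le CE^2|z|^{-2}|\sin\sqrt z|^2\le C|\sin\sqrt z|^2 .
$$

Suppose instead $E\le C_2|\zeta|$. Then $|\psi(y)|$, $|y+\zeta|$ and $|z|$ are $O(|\zeta|)$. The entire function $(z-\sin^2\sqrt z)/z^2$ is bounded by $C\exp(2\sqrt{|z|})$, so $|\Psi_1(y+\zeta)|\le C|\zeta|^2\exp(C\sqrt{|\zeta|})$. This proves (6.6) in both cases.

Since $\Psi_h(y)=h\Psi_1(y/h)$ and $\psi$ is homogeneous of degree one, it follows that

$$
|\Psi_h(y+s\zeta)-\psi(y)|\le Ch\exp\big(C\sqrt{s|\zeta|/h}\big).
$$

Now let $\zeta=Z+\mathrm iZ'$. All expectations exist by this bound, and $\hat\Psi$ is real by the symmetry of $Z'$. The law of $\zeta$ is invariant under multiplication by $e^{\mathrm i\vartheta}$, so the mean value property gives $\mathbb E\hat\Psi=\Psi_h(y)$. The last display with $\zeta=0$ then bounds the bias.

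For the variance, choose $\gamma>0$ with $\mathbb Ee^{\gamma|\zeta|^2}<\infty$. Young's inequality gives $2C\sqrt{s|\zeta|/h}\le\gamma|\zeta|^2+C_1(s/h)^{2/3}$. The claim follows from Jensen's inequality $\operatorname{Var}\hat\Psi\le\mathbb E|\Psi_h(y+s\zeta)-\psi(y)|^2$. ∎

#### 6.3.2 Upper bounds

*Part 1.* With probability at least $1-\alpha$, the set $\mathcal C$ of Algorithm 1 contains $(\mu_1,\bar\mu)$. On this event the test does not reject if $d_\infty\ge\Delta$. If $d_\infty\le\rho\Delta$, then Lemma 6.4 and (6.5) show that every $(f,F)\in\mathcal C$ satisfies

$$
\rho^*\|F-f\|\le\rho\Delta+C\sigma/\sqrt n .
$$

So the test rejects as soon as $(\rho^*-\rho)\Delta>C\sigma/\sqrt n$.

*Part 2.* A set $S'$ as required in Algorithm 2 exists by Theorem 6.1(3). By Lemma 6.5, the bias of $\hat F(x)$ is at most $C(s_1+h_2)$. Since $\exp\{C_1(s/h_2)^{2/3}\}=k$ and $\sum_{\ell\ge2}p_\ell^2\le\kappa^2/k$, its variance is at most $C(s_1^2+s^2/k+h_2^2)$. By (6.5) and $\log^3k\le Ck$, there is a constant $C_3$ with

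$$
\mathbb E\{\hat F(x)-\bar\mu(x)\}^2\le\varepsilon_n^2:=\frac{C_3\,\sigma^2k}{n\log^3k}.
\tag{6.7}
$$

By Chebyshev's inequality, $\bar\mu$ violates the constraints on $F$ with probability at most $\alpha/2$. The curve $\mu_1$ violates the constraints on $f$ with probability at most $\alpha/2$.

Outside these events, every $(f,F)\in\mathcal C$ has $\|F-\bar\mu\|_{S'}\le C\varepsilon_n$. It also has $\|f-\mu_1\|\le C\varepsilon_n$, by the first inequality of Lemma 6.4. The second inequality, applied to the design $S'$, gives

$$
\rho^*(S')\|F-f\|\le d_\infty+C\varepsilon_n .
$$

We conclude as in Part 1.

*Part 3.* For $\theta\in[a,b]$ let $u_\theta=(d_2+\theta,-d_3-\theta)^\top$, so that

$$
u_\theta^\top y_\ell=\frac{(d_3-d_2)E_\ell(\theta-t_\ell)}{(d_2+t_\ell)(d_3+t_\ell)}.
$$

Define

$$
U(\theta)=\sum_{\ell\ge2}(u_\theta^\top y_\ell)^2,\qquad\hat U(\theta)=\sum_{\ell\ge2}\big\{(u_\theta^\top\hat y_\ell)^2-s^2u_\theta^\top\Sigma u_\theta\big\}.
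$$

Let $\mathbf Y$ and $\mathbf Z$ be the matrices with rows $y_\ell^\top$ and $Z_\ell^\top$, $\ell\ge2$, and let $\mathbf P$ be the orthogonal projection onto the column space of $\mathbf Y$. Then

$$
\hat U(\theta)-U(\theta)=2s(\mathbf Yu_\theta)^\top\mathbf P\mathbf Zu_\theta+s^2u_\theta^\top\{\mathbf Z^\top\mathbf Z-(k-1)\Sigma\}u_\theta .
$$

The first term is at most $U(\theta)/2+2s^2|\mathbf P\mathbf Zu_\theta|^2$ in modulus. In the Frobenius norm, $\mathbb E\|\mathbf P\mathbf Z\|_F^2\le2\operatorname{tr}\Sigma$ and $\mathbb E\|\mathbf Z^\top\mathbf Z-(k-1)\Sigma\|_F^2\le Ck$. So there is a constant $C_4$ such that, with probability at least $1-\alpha$, for all $\theta$ and $j$,

$$
|\hat U(\theta)-U(\theta)|\le\tfrac12U(\theta)+C_4s^2\sqrt k,\qquad|\bar Y_j-\bar Y_{1j}-(\bar\mu-\mu_1)(d_j)|\le C_4\sigma/\sqrt n .
\tag{6.8}
$$

We reject $H_0$ if

$$
\min_\theta\hat U(\theta)\le C_4s^2\sqrt k\quad\text{and}\quad\max_j|\bar Y_j-\bar Y_{1j}|\le C_4\sigma/\sqrt n .
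\tag{6.9}
$$

Assume (6.8). If $d_\infty=0$, then $U(t_1)=0$ by (2.5), and the test rejects.

Conversely, rejection implies $\|\bar\mu-\mu_1\|_S\le2C_4\sigma/\sqrt n$ and $U(\theta)\le4C_4s^2\sqrt k$ for some $\theta$. Put $\tilde f=\sum_{\ell\ge2}p_\ell(E_{0,\ell}+E_\ell\phi_\theta)/(1-p_1)\in\mathcal M_1$. Then

$$
\bar\mu-\mu_1=(1-p_1)(\tilde f-\mu_1)+\sum_{\ell\ge2}p_\ell E_\ell(\phi_{t_\ell}-\phi_\theta).
$$

The last sum has norm at most $Ck^{-1}\sum_{\ell\ge2}E_\ell|t_\ell-\theta|\le C\sqrt{U(\theta)/k}\le C\sigma k^{1/4}/\sqrt n$. The first term therefore satisfies a bound of the same order on $S$, and by Lemma 6.4 on all of $\mathcal D$. So rejection implies $d_\infty\le C\sigma k^{1/4}/\sqrt n$, and every larger threshold is attainable.

#### 6.3.3 Lower bounds

Fix an arbitrary allocation of at most $n$ patients and put $\gamma=(1-2\alpha)/4$. It suffices to find two priors with the following properties:

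- under the first, $d_\infty\ge\Delta$ with probability at least $1-\gamma$;
- under the second, $d_\infty\le\rho\Delta$ with probability at least $1-\gamma$;
- the two marginal laws of the data have total variation distance at most $\gamma$.

A test attaining $\Delta$ would then give $1-\alpha-\gamma\le\alpha+2\gamma$, which is false.

*Part 1.* Let $\mu_\ell=0$ for $\ell\ge2$, and let $\mu_1$ be the constant $\Delta/(1-p_1)$ or $0$. Then $d_\infty$ equals $\Delta$ or $0$. Since $1-p_1\ge1/(2\kappa)$, the total variation distance is at most $\kappa\Delta\sqrt n/\sigma$. Hence $\Delta^*\ge c\sigma/\sqrt n$ for every $\rho$.

This also proves the lower bounds in Parts 2 and 3 for bounded $k$. From now on $k$ is large.

*A common construction.* The set $I$ of regions $\ell\ge2$ with at most $4n/k$ patients has at least $(k-1)/2$ elements. So $p_I:=\sum_{\ell\in I}p_\ell\ge1/(4\kappa)$.

All regions outside $I$, including the first, receive a fixed curve $\delta f$, where $\delta>0$ and $f\in\mathcal M_1$. The regions in $I$ receive independent copies of a random curve $E\phi_t$ with $0\le E\le M$ and mean curve $m$. Then

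$$
\bar\mu-\mu_1=p_I(m-\delta f)+X,\qquad\mathbb E\|X\|^2\le D\int_0^D\mathbb EX'(x)^2\,dx\le\frac{D^2\kappa^2M^2}{a^2k},
\tag{6.10}
$$

where $X=\sum_{\ell\in I}p_\ell(\mu_\ell-m)$. Here we used $X(0)=0$ and $0\le\phi_t'\le1/a$.

*Part 2.* Since $\rho>\rho^*$, there is a triple $(f,F_0,F_1)$ as in (2.3) such that $R_i=\|F_i-f\|$ satisfy $R_1<\rho R_0$. After subtracting a common constant and rescaling, we may assume $F_i=\int\phi_t\,\nu_i(dt)$ with $\nu_i\ge0$ and $\|\nu_i\|_1\le1/2$. Choose $\varepsilon\in(0,1]$ with $R_1+2\varepsilon\le\rho(R_0-2\varepsilon)$, and set

$$
\delta=\frac{\Delta}{p_I(R_0-2\varepsilon)},\qquad N=\lceil4\log k\rceil,\qquad M=\frac{16N^2\delta}{\varepsilon}.
$$

Consider the $N+1$ extremal points of the Chebyshev polynomial of degree $N$ on $[\delta,M]$. Let $\xi=\xi^+-\xi^-$ be the signed measure on these points whose weights are the values at $0$ of the Lagrange basis polynomials. Then $\int d\xi=1$ and $\int E^j\,\xi(dE)=0$ for $1\le j\le N$.

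The weights alternate in sign, as do the values of the Chebyshev polynomial. So $\|\xi\|_1$ is the modulus of this polynomial at $0$:

$$
\|\xi\|_1=\cosh\big(2N\operatorname{artanh}\sqrt{\delta/M}\big)\le\cosh\sqrt\varepsilon\le1+\varepsilon .
$$

In particular $\|\xi^-\|_1\le\varepsilon$. For $i=0,1$ consider the measure

$$
\frac\delta E\big\{\xi^+(dE)\,\nu_i(dt)+\xi^-(dE)\,\nu_{1-i}(dt)\big\}.
$$

It has mass at most one. We complete it to a law $\pi_i$ of $(E,t)$ by an atom at $(0,a)$.

The mean curve under $\pi_i$ is $\delta F_i+\delta\|\xi^-\|_1(F_0+F_1)$, which is within $\varepsilon\delta$ of $\delta F_i$. By (6.10), $\mathbb P(\|X\|>p_I\varepsilon\delta)\le CN^4/k\le\gamma$ for large $k$. Outside this event,

$$
d_\infty\ge p_I\delta(R_0-2\varepsilon)=\Delta\ \text{ under }\pi_0,\qquad d_\infty\le p_I\delta(R_1+2\varepsilon)\le\rho\Delta\ \text{ under }\pi_1 .
$$

It remains to compare the laws of the data. For $\ell\in I$ let $v=v(E,t)$ be the mean vector of all observations in region $\ell$, divided by $\sigma$. Its entries are of the form $E\phi_t(d_j)/\sigma$, and $|v|^2\le A:=4nM^2/(k\sigma^2)$.

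On $\{E>0\}$ we have $\pi_0-\pi_1=(\delta/E)\,\xi\otimes(\nu_0-\nu_1)$. The first moments of $v$ thus agree under the two priors, because $F_0=F_1$ on $S$. All moments of order $j=2,\dots,N$ agree as well, because $\int E^{j-1}d\xi=0$.

Let $g_0,g_1$ be the two marginal densities of the standardized data of region $\ell$, and let $\varphi$ be the standard normal density. By the Cauchy–Schwarz inequality,

$$
\Big(\int|g_0-g_1|\Big)^2\le\int\frac{(g_0-g_1)^2}{\varphi}=\sum_{j\ge0}\frac1{j!}\Big|\int v^{\otimes j}\,d(\pi_0-\pi_1)\Big|^2\le4\sum_{j>N}\frac{A^j}{j!}.
$$

If $\Delta\le c\sigma\sqrt{k/(n\log^3k)}$ with $c$ small, then $A\le N/e^2$, and so $A^j/j!\le e^{-j}$ for $j>N$. Each region in $I$ then contributes at most $e^{-N/2}\le k^{-2}$ to the total variation distance, and the other regions contribute nothing. The total is at most $1/k\le\gamma$, which proves Part 2.

For Remark 3.1(b), take $f=F_1=0$ and let $F_0\neq0$ be a linear combination of $r$ functions $\phi_t$ that vanishes on $S$. The same argument applies, with $\nu_0$ a measure on the curves $\pm\phi_t$.

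*Part 3.* Take $f=\phi_\theta$ and $F_0=\eta_a\phi_a+\eta_b\phi_b$ from (6.2), and put

$$
\delta=\frac{2\Delta}{p_I\|F_0-f\|},\qquad M=\delta(\eta_a+\eta_b).
$$

Under the second prior all curves equal $\delta f$, so $d_\infty=0$. Under the first, each region in $I$ has the curve $M\phi_a$ or $M\phi_b$, with probabilities proportional to $\eta_a$ and $\eta_b$. The mean curve is $\delta F_0$, and (6.10) gives $\mathbb P(d_\infty<\Delta)\le C/k\le\gamma$.

For $\ell\in I$ let $v_\ell$ be the difference between the standardized mean vectors under the two priors. It is centered by (6.2), and $|v_\ell|^2\le A:=Cn\Delta^2/(k\sigma^2)$. With independent copies $\tilde v_\ell$, Hoeffding's lemma bounds the $\chi^2$-divergence of the two laws of the data:

$$
1+\chi^2=\prod_{\ell\in I}\mathbb E\exp(v_\ell^\top\tilde v_\ell)\le\exp(kA^2/2).
$$

If $\Delta\le c\sigma k^{1/4}/\sqrt n$ with $c$ small, the total variation distance is at most $\sqrt{\chi^2}/2\le\gamma$. ∎
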